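# One Kernel Suffices: A Short Proof of the Prompt Estimation Rate for Sparse Mixture of Prompt Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix tuning can be read as adding prompt experts to a frozen mixture of experts. Le et al. (2025) support their method SMoPE with a theorem stating that least squares recovers these experts at rate $\widetilde{\mathcal O}_P(n^{-1/2})$ in Voronoi loss. We give a short, elementary proof of this rate. Centering the experts at the true regression function makes the error exactly linear in the mixing measure, up to a bounded factor. One Taylor expansion and one Gaussian integral then finish the argument. A correction is unavoidable: we show that the theorem is false under its printed hypothesis, even for identifiable models. We prove its full conclusion from the two properties that the original proof infers from that hypothesis, and we derive both properties from a corrected condition on the expert.

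## 1 Introduction

*Prefix tuning* (Li & Liang, 2021) adapts a frozen Transformer by learning a few extra keys and values. Each attention output then becomes a *Mixture of Experts* (MoE) with known pre-trained experts and unknown *prompt experts* (Le et al., 2024). The SMoPE method of Le et al. (2025) gives each prompt expert one aggregated score. Their main theorem, Theorem A.2, asserts that strongly identifiable prompt experts can still be estimated at a nearly parametric rate.

The original proof is long for two reasons. First, it multiplies the regression error by the *true* softmax denominator, which leaves the fitted regression function inside the resulting expression. Handling that expression takes four Taylor expansions, two arrays of coefficients and a case analysis. Second, it bounds the regression error through bracketing entropy and a lemma adapted from van de Geer (2000). We ask:

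> ***(Q)*** *Can the rate be proved in about a page, using only calculus and elementary probability?*

It can, if we multiply by the *fitted* denominator instead. The pre-trained experts cancel, and what remains is the integral of one fixed kernel against the difference of the mixing measures.

This identity also exposes a gap. The printed hypothesis asks for linear independence of the expert's derivatives with polynomial coefficients. The proof needs independence to survive multiplication by the exponential gates, and it need not. *The statement as printed is false, so we do not prove it verbatim.* We keep its model, estimator, regularity assumptions and conclusion, and repair the identifiability hypothesis.

**Contributions.** **1.** We give a self-contained proof of the rate, in mean square, from the two properties on which the original argument rests. **2.** We derive both properties from a gated form of strong identifiability. For piecewise rational experts and inputs with a density, this form is equivalent to the printed one. **3.** We give counterexamples showing that a repair is necessary.

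## 2 Background and Related Work

### 2.1 Finite Mixtures

Strong identifiability goes back to Chen (1995). So does the technique of normalizing Taylor coefficients and passing to a limit, developed further by Ho & Nguyen (2016). We use that technique in Step 2 below, with local moments of order at most two as coordinates, as in Gassiat & van Handel (2014) and D. Le et al. (2026). Voronoi losses are due to Manole & Ho (2022).

### 2.2 Mixture of Experts

Nguyen et al. (2024) introduced the regression framework and the expert condition considered here, and Le et al. (2024) carried the framework over to prefix tuning. These are the closest predecessors of the proof we simplify. Zhang & Zhang (2026) found an identifiability failure in softmax mixtures caused by replicating all experts simultaneously. Our counterexamples use a different mechanism, in which an expert absorbs part of its gate.

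### 2.3 Elementary Tools

Our centering step is the residual device used for ratio estimators in survey sampling (Cochran, 1977). Our regression bound is the standard Hellinger-affinity argument on a finite net (Barron & Cover, 1991; Brinda & Klusowski, 2018). We also use a classical fact about exponential polynomials.

**Fact 2.1.** *Let $Q_1,\dots,Q_r$ be distinct real polynomials without constant term, and let $P_1,\dots,P_r$ be polynomials. If $\sum_s P_se^{Q_s}$ vanishes on a set of positive Lebesgue measure, then every $P_s$ is zero.*

Indeed, the sum is analytic, so it vanishes everywhere. Discard the zero $P_s$ and suppose some remain. Choose $v$ such that the $Q_s(v)$ are distinct and the $P_s(v)$ are non-zero. Along the ray $tv$, one term dominates the others as $t\to\infty$, a contradiction.

## 3 Theoretical Analysis of Prompt Expert Estimation

**Notation.** We use multi-indices $\alpha,\gamma,\kappa$. The norm $\|\cdot\|$ is Euclidean for vectors and the $L^2(\mu)$ norm for functions, where $\mu$ is the input distribution. Linear independence of functions is understood modulo $\mu$-null sets. Constants in $\lesssim$ may depend on the model and the true parameters, but not on $n$ or on the fitted measure. The symbol $\widetilde{\mathcal O}_P$ hides powers of $\log n$.

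**Problem Setting.** Let $\mathcal G$ be the class of mixing measures $G=\sum_{i=1}^{\ell}p_i\delta_{\omega_i}$ with $1\le\ell\le N_p'$, where $p_i=\exp(\beta_{0i})$, $\omega_i=(\beta_{1i},\eta_i)$ and $(\beta_{0i},\beta_{1i},\eta_i)\in\Theta$. The matrix $W$, the pre-trained gates $w_j(x)=\exp(x^\top B_j^0x+c_j^0)$ and the pre-trained parameters $\eta_j^0$ are known. For $x\in\mathbb R^{Nd}$, set

$$
\begin{aligned}
Z_G(x)&=\sum_{j=1}^Nw_j(x)+\int e^{\beta_1^\top W^\top x}\,dG,\\
g_G(x)&=\frac1{Z_G(x)}\Big[\sum_{j=1}^Nw_j(x)h(x,\eta_j^0)+\int e^{\beta_1^\top W^\top x}h(x,\eta)\,dG\Big].
\end{aligned}\tag{1}
$$

The true measure $G^*=\sum_{j=1}^{N_p}p_j^*\delta_{\omega_j^*}\in\mathcal G$ has distinct atoms. We abbreviate $g_*=g_{G^*}$, $Z_*=Z_{G^*}$ and $f_G=g_G-g_*$. We observe $Y_i=g_*(X_i)+\varepsilon_i$ for $i=1,\dots,n$, where the $X_i\sim\mu$ and $\varepsilon_i\sim\mathcal N(0,\nu^2)$ are all independent.

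Throughout, we make the regularity assumptions used in the original proof. The set $\Theta$ is compact and the input space is bounded. The expert $h$ is twice differentiable in $\eta$. It is also bounded and Lipschitz in $\eta$, uniformly over the inputs and parameters that occur.

**Least Squares Estimation.** The estimator $\widehat G_n$ is any measurable minimizer of $\sum_i(Y_i-g_G(X_i))^2$ over $\mathcal G$.

**Definition 3.1 (Strong Identifiability).** Consider the functions

$$
e^{Q(x)}\,x^\kappa\,\partial_\eta^\gamma h(x,\eta),\qquad|\kappa|+|\gamma|\le2,\tag{2}
$$

indexed by $(Q,\kappa,\gamma,\eta)$, where $Q$ is a polynomial of degree at most two with $Q(0)=0$. The expert is *strongly identifiable* if the subfamily with $Q=0$ is linearly independent. It is *gated strongly identifiable* if the whole family is linearly independent.

The first notion is Definition A.1 of Le et al. (2025). The second is our repair.

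**Example.** Let $\mu$ have a density and let $h(x,\eta)=\exp(\sum_u\eta_ux_u^3)$. The functions in (2) are $x^{\kappa+3\gamma}\exp(Q(x)+\sum_u\eta_ux_u^3)$. Since $\kappa+3\gamma$ determines $(\kappa,\gamma)$, Fact 2.1 shows that $h$ is gated strongly identifiable. The ridge experts $\phi(a^\top x+b)$ offered as examples by Le et al. (2025) satisfy neither notion, because $\partial_ah=x\,\partial_bh$, as Nguyen et al. (2024) observed.

**Voronoi Loss.** Let $\mathcal V_j$ be the set of indices $i$ for which $\omega_j^*$ is a nearest true atom to $\omega_i$. Put $r_j=1$ if $|\mathcal V_j|=1$ and $r_j=2$ otherwise. Then

$$
\mathcal D(G,G^*)=\sum_{j=1}^{N_p}\bigg[\Big|\sum_{i\in\mathcal V_j}p_i-p_j^*\Big|+\sum_{i\in\mathcal V_j}p_i\big(\|\beta_{1i}-\beta_{1j}^*\|^{r_j}+\|\eta_i-\eta_j^*\|^{r_j}\big)\bigg].\tag{3}
$$

**The Centered Kernel.** For $\omega=(\beta_1,\eta)$, define

$$
\psi(x,\omega)=e^{\beta_1^\top W^\top x}\big(h(x,\eta)-g_*(x)\big).
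$$

The rate depends on two properties.

- **(I1)** If $G\in\mathcal G$ and $g_G=g_*$ almost everywhere, then $G=G^*$.
- **(I2)** The functions $\partial_\omega^\alpha\psi(\cdot,\omega_j^*)$, for $j\le N_p$ and $|\alpha|\le2$, are linearly independent.

We call the model *non-degenerate* if $W$ has full column rank, some pre-trained gate $w_j$ is non-constant, and some true prompt parameter, say $\eta_1^*$, differs from every $\eta_j^0$. The rank condition reflects the fact that $\beta_1$ enters the model only through $W\beta_1$.

**Theorem 3.2.** *Under (I1) and (I2), for all $n\ge2$,*

$$
\mathbb E\big[\mathcal D(\widehat G_n,G^*)^2\big]\lesssim\frac{\log n}{n},\qquad\text{and hence}\qquad\mathcal D(\widehat G_n,G^*)=\widetilde{\mathcal O}_P(n^{-1/2}).
$$

*Both properties hold whenever $h$ is gated strongly identifiable and the model is non-degenerate.*

Section 4 contains the proof. We first relate the result to the original statement.

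*(i) Comparison of hypotheses.* The original proof uses both properties. Property (I1) is its identifiability claim. The limiting equation in its Step 3 is a linear relation among the functions in (I2), and the proof concludes that this relation is trivial. The first part of Theorem 3.2 thus assumes only what that argument relies on.

*(ii) When the printed condition suffices.* Suppose that $\mu$ has a density and each $\partial_\eta^\gamma h(\cdot,\eta)$ is piecewise rational, with finitely many pieces. Then the two notions in Definition 3.1 coincide. To see this, write a relation among the functions (2) as $\sum_se^{Q_s}F_s=0$, where the $Q_s$ are distinct and each $F_s$ is a combination of the subfamily with $Q=0$. On each common piece of positive $\mu$-measure, clear denominators and apply Fact 2.1. This gives $F_s=0$ almost everywhere, so strong identifiability makes all coefficients zero.

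*(iii) Sample complexity.* The weights $p_i$ are bounded below. Hence an atom fitted by one component is estimated at rate $(\log n/n)^{1/2}$, and an atom fitted by several at rate $(\log n/n)^{1/4}$. By the Lipschitz assumption, the experts inherit these rates. Accuracy $\tau$ therefore takes at most order $\tau^{-4}$ samples, up to logarithms.

The next result, proved in Appendix A, shows that the printed condition does not suffice in general, even together with (I1).

**Proposition 3.3.** *There are non-degenerate models with an analytic, strongly identifiable expert, satisfying all the regularity assumptions, in which respectively:*

*(a) two different true measures generate the same data distribution, and no estimator is consistent for both;*

*(b) property (I1) holds, but $\liminf_n\mathbb P\big(\mathcal D(\widehat G_n,G^*)>n^{-2/5}\big)>0$.*

## 4 Proof of Theorem 3.2

**Roadmap.** The rate is the combination of two bounds:

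$$
\mathcal D(G,G^*)\lesssim\|f_G\|\quad\text{for all }G\in\mathcal G,\tag{4}
$$

$$
\mathbb E\|f_{\widehat G_n}\|^2\lesssim\frac{\log n}{n}.\tag{5}
$$

Steps 1 and 2 prove (4), and Step 3 proves (5). Step 4 proves the last sentence of the theorem.

**Step 1 — Exact linearization.** By (1),

$$
Z_Gf_G=\sum_{j=1}^Nw_j\big(h(\cdot,\eta_j^0)-g_*\big)+\int\psi(\cdot,\omega)\,dG(\omega).
$$

The first term on the right does not depend on $G$, and the left side vanishes at $G=G^*$. Subtracting that case gives

$$
Z_Gf_G=\int\psi(\cdot,\omega)\,d(G-G^*)(\omega).\tag{6}
$$

**Step 2 — One Taylor expansion.** Suppose that (4) fails. Then there are $G_k\in\mathcal G$ with $\mathcal D_k:=\mathcal D(G_k,G^*)>0$ and $\|f_{G_k}\|/\mathcal D_k\to0$. Pass to a subsequence along which $f_{G_k}/\mathcal D_k\to0$ almost everywhere, the number of components is constant, and all parameters converge in $\Theta$.

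Since $\mathcal D_k$ is bounded, the limiting measure has regression function $g_*$, so it equals $G^*$ by (I1). The limiting weights are positive. Each fitted atom therefore converges to a true atom, and eventually lies in that atom's cell only.

Suppressing $k$, define the cell moments

$$
a_j=\sum_{i\in\mathcal V_j}p_i-p_j^*,\qquad b_j=\sum_{i\in\mathcal V_j}p_i(\omega_i-\omega_j^*),\qquad C_j=\sum_{i\in\mathcal V_j}p_i(\omega_i-\omega_j^*)(\omega_i-\omega_j^*)^\top,
$$

and let $m_k=\sum_j\big(|a_j|+\|b_j\|+\operatorname{tr}C_j\big)$. The last sum in (3) is at most $\sqrt2\,\|b_j\|$ when $r_j=1$, and equals $\operatorname{tr}C_j$ when $r_j=2$. Thus $\mathcal D_k\le\sqrt2\,m_k$.

For each fixed $x$, Taylor's formula turns (6) into

$$
Z_{G_k}(x)f_{G_k}(x)=\sum_j\Big[a_j\psi(x,\omega_j^*)+b_j^\top\nabla_\omega\psi(x,\omega_j^*)+\tfrac12\operatorname{tr}\big(C_j\nabla_\omega^2\psi(x,\omega_j^*)\big)\Big]+o\Big(\sum_j\operatorname{tr}C_j\Big).
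$$

Divide by $m_k$. The remainder tends to zero. So does the left side, almost everywhere, because $Z_{G_k}$ is bounded and $\mathcal D_k\le\sqrt2\,m_k$. The $C_j$ are symmetric and positive semidefinite, so the coefficients $(a_j,b_j,C_j)_j/m_k$ lie in a compact set that excludes zero. Any limit point gives a non-trivial relation among the functions in (I2). This contradiction proves (4).

**Step 3 — One Gaussian integral.** Replacing $G^*$ by $G$ lowers the residual sum of squares by

$$
S(G)=\sum_{i=1}^n\big(2\varepsilon_if_G(X_i)-f_G(X_i)^2\big),
$$

so $S(\widehat G_n)\ge0$. The $f_G$ are uniformly bounded, so $e^{-f_G^2/(8\nu^2)}\le1-cf_G^2$ for some constant $c>0$. Integrating first over the noise gives, for each fixed $G$,

$$
\mathbb E\,e^{S(G)/(4\nu^2)}=\Big(\int e^{-f_G^2/(8\nu^2)}\,d\mu\Big)^n\le e^{-cn\|f_G\|^2}.\tag{7}
$$

By (1), $g_G(x)$ is Lipschitz in its finitely many bounded parameters, uniformly in $x$. Hence there is a finite set $\mathcal F\subset\mathcal G$ with $\log|\mathcal F|\lesssim\log n$ that approximates every $g_G$ uniformly within $1/n$. Let $G'\in\mathcal F$ approximate $\widehat G_n$ in this sense. Then $|S(G')-S(\widehat G_n)|\lesssim n^{-1}\sum_i(1+|\varepsilon_i|)$, so $\mathbb E\,S(G')$ is bounded below by a constant. Jensen's inequality and (7) give

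$$
\mathbb E\Big[cn\|f_{G'}\|^2+\frac{S(G')}{4\nu^2}\Big]\le\log\sum_{G\in\mathcal F}\mathbb E\exp\Big(cn\|f_G\|^2+\frac{S(G)}{4\nu^2}\Big)\le\log|\mathcal F|.
$$

Thus $\mathbb E\|f_{G'}\|^2\lesssim\log n/n$. Since $\|f_{\widehat G_n}\|\le\|f_{G'}\|+1/n$, this proves (5), and with it the rate.

**Step 4 — From the expert to the kernel.** Assume that $h$ is gated strongly identifiable and the model is non-degenerate. We show that the functions $\partial_\omega^\alpha\psi(\cdot,\omega)$, over all $\omega$ and $|\alpha|\le2$, are linearly independent. This contains (I2), and it gives (I1) through (6).

A finite relation among these functions, with coefficients $\lambda$, reads

$$
\sum_{\eta,\gamma}R_{\eta,\gamma}\,\partial_\eta^\gamma h(\cdot,\eta)=R\,g_*,\tag{8}
$$

where

$$
R_{\eta,\gamma}(x)=\sum_{\beta_1}\sum_{|\kappa|\le2-|\gamma|}\lambda_{\beta_1,\eta,\kappa,\gamma}\,(W^\top x)^\kappa e^{\beta_1^\top W^\top x},\qquad R=\sum_\eta R_{\eta,0}.
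$$

As $W$ has full column rank, distinct $\beta_1$ give distinct exponents, and the polynomials $(W^\top x)^\kappa$ are linearly independent. By Fact 2.1, it suffices to show that every $R_{\eta,\gamma}$ vanishes identically.

Let $Z^\eta$ be the sum of those terms of $Z_*$ whose expert parameter is $\eta$, so that $Z_*g_*=\sum_\eta Z^\eta h(\cdot,\eta)$. After multiplication by $Z_*$, both sides of (8) are combinations of the functions (2). Comparing coefficients yields, on all of $\mathbb R^{Nd}$,

$$
Z_*R_{\eta,\gamma}=0\quad(\gamma\ne0),\qquad Z_*R_{\eta,0}=Z^\eta R.\tag{9}
$$

Take $\eta=\eta_1^*$ in the second identity. No pre-trained gate enters $Z^{\eta_1^*}$, so every exponent on the right is linear. By Fact 2.1, the terms on the left with an exponent of degree two sum to zero. Their sum is $R_{\eta_1^*,0}$ times the sum of the non-constant $w_j$, and the latter is positive. Hence $R_{\eta_1^*,0}=0$. Since $Z^{\eta_1^*}>0$, it follows that $R=0$, and (9) now shows that every $R_{\eta,\gamma}$ vanishes. $\blacksquare$

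## 5 Discussion and Conclusion

Identity (6) reduces prompt estimation to a finite mixture problem with a fixed kernel. One expansion then handles cells of every size, and one subsequence covers both the local and global parts of the original argument. The expansion is pointwise in $x$, so the second derivatives need not be continuous or integrable. Inequality (7) replaces the brackets, the entropy integral and the empirical process theorem.

The identity also shows that identifiability is a joint property of gates and experts. Conditions (I1) and (I2) express this directly, and gated strong identifiability is one way to verify them. As in the original theorem, the constants depend on $G^*$, and the analysis covers score aggregation but not Top-$K$ selection.

## Appendix A: Proof of Proposition 3.3

This appendix justifies the change of hypothesis. It is not used in the proof of Theorem 3.2.

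**Construction.** Take $N=d=1$, $N_p=N_p'=2$, $W=1$, $w_1(x)=e^{x^2}$, $\eta_1^0=1/2$, and $\mu$ uniform on $[-1,1]$. Let

$$
h(x,\eta)=\exp\big(\eta x+x^3\cos2\pi\eta+x^4\sin2\pi\eta\big),\qquad\text{so that}\qquad e^xh(x,\eta)=h(x,\eta+1).\tag{10}
$$

We have $\partial_\eta h=Ph$ and $\partial_\eta^2h=(P^2+\partial_\eta P)h$, where

$$
P=x-2\pi x^3\sin2\pi\eta+2\pi x^4\cos2\pi\eta
$$

has degree $s\in\{3,4\}$ in $x$. For fixed $\eta$, the six functions $x^\kappa\partial_\eta^\gamma h$ with $\kappa+\gamma\le2$ are therefore $h$ times polynomials of the distinct degrees $0,1,2,s,s+1,2s$. Different values of $\eta$ give different exponents in (10). By Fact 2.1, $h$ is strongly identifiable. All true prompt parameters $\eta_j^*$ below are integers, so the models are non-degenerate.

**Proof of (a).** Let $\Theta=[-3,3]^3$, and consider

$$
G^+=\delta_{(0,0)}+\delta_{(1,1)},\qquad G^-=\delta_{(0,2)}+\delta_{(1,-1)}.
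$$

By (10), both measures contribute $h(x,0)+h(x,2)$ to the numerator in (1) and $1+e^x$ to the denominator. They therefore generate the same data distribution. Fitted weights are at least $e^{-3}$, so a small Voronoi loss forces every fitted atom to be near the true support. The supports of $G^+$ and $G^-$ are disjoint, so the two losses cannot both tend to zero in probability.

**Proof of (b).** Let $\Theta=\{(0,0,t):|t|\le\frac14\}\cup\{(0,1,t-1):|t|\le\frac14\}$. For $u\in[-\frac14,\frac14]^2$, put

$$
G_u=\delta_{(0,u_1)}+\delta_{(1,u_2-1)},\qquad G^*=G_{(0,0)}.
$$

Then $\mathcal D(G_u,G^*)=|u_1|+|u_2|$. Every other member of $\mathcal G$ has an empty cell, and hence loss at least one.

*Property (I1).* Suppose that $g_G=g_*$. Set $U=\int e^{\beta_1x}h(x,\eta)\,d(G-G^*)$ and $R=\int e^{\beta_1x}\,d(G-G^*)$. By (6), $U=g_*R$, that is,

$$
(e^{x^2}+1+e^x)\,U=\big(e^{x^2}h(x,\tfrac12)+2h(x,0)\big)R.
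$$

No exponent in $U$, $R$ or $h$ contains $x^2$. Fact 2.1 therefore gives $U=h(x,\frac12)R$ and $(1+e^x)U=2h(x,0)R$. The analytic functions $(1+e^x)h(x,\frac12)$ and $2h(x,0)$ differ, so $R=U=0$. Now $R=0$ forces $G=G_u$ for some $u$. Then $U=h(x,u_1)+h(x,u_2)-2h(x,0)=0$ forces $u=0$.

*Failure of the rate.* For $r=1,2$, let $\phi_r=\partial_\eta^rh(\cdot,0)/Z_*$ and $\xi_r=n^{-1/2}\sum_i\varepsilon_i\phi_r(X_i)$. The functions $\phi_1,\phi_2$ are linearly independent, so $(\xi_1,\xi_2)$ has a non-degenerate Gaussian limit. By (10), uniformly in $x$,

$$
f_{G_u}=\frac{h(\cdot,u_1)+h(\cdot,u_2)-2h(\cdot,0)}{Z_*}=(u_1+u_2)\phi_1+\tfrac12\|u\|^2\phi_2+\mathcal O(\|u\|^3).
$$

On the set $|u_1|+|u_2|\le n^{-2/5}$, the last two terms change the criterion $S(G_u)$ of Step 3 by at most $\mathcal O_P(n^{1/2-4/5}+n^{1-6/5})=o_P(1)$, uniformly in $u$. Maximizing the remaining quadratic in $u_1+u_2$ gives

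$$
\sup_{\mathcal D(G,G^*)\le n^{-2/5}}S(G)\le\frac{\xi_1^2}{\|\phi_1\|^2}+o_P(1).
$$

At the deterministic point $u=(n^{-1/4},-n^{-1/4})$, we have $f_{G_u}=n^{-1/2}\phi_2+\mathcal O(n^{-3/4})$. The sum of the noise against this remainder has variance $\mathcal O(n^{-1/2})$, so

$$
S(G_u)=2\xi_2-\|\phi_2\|^2+o_P(1).
$$

The event $2\xi_2-\|\phi_2\|^2>\xi_1^2/\|\phi_1\|^2+1$ has positive limiting probability. On this event, apart from a set of vanishing probability, every maximizer of $S$ has loss greater than $n^{-2/5}$. Since $\widehat G_n$ maximizes $S$, this proves (b). $\blacksquare$
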